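\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\gre}{\mathbf e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title[The optimal cost of the GM model up to a vanishing error]{Stochastic matching on general graphs: the optimal holding cost up to a vanishing error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stochastic matching model with single IID arrivals and positive linear holding costs, on an arbitrary finite graph. We determine the optimal cost per step, up to an additive $o(1)$, in two limits. The first is the discounted cost as the discount factor tends to one, for any positive arrival rates, stabilizable or not. The second is the average cost, as the rates approach along a line any positive point of the boundary of the stability region, with any number of bottlenecks. The cost is the sum of a linear programming term, the value of a Brownian control problem, and a constant computed block by block on a partition of the graph. It is attained, up to $o(1)$, by tracking a threshold rule on imbalances, of the type found by Jean and Moyal for the `N-graph'.
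\end{abstract}

\maketitle

\section{Introduction}
In the general stochastic matching (GM) model of \cite{MM16}, the nodes of a graph $G$ are classes of items, and its edges are the pairs of classes that can be matched. One item of random class arrives at each step. It waits in a buffer, at a cost, until the controller pairs it with a compatible item. The controller need not be greedy, and may keep compatible items for later use.

The model derives from the bipartite matching (BM) model of \cite{CKW09,BGM13}, where items arrive in pairs. Its stability is well understood \cite{MM16,MBM21}: the stabilizable arrival laws are those in the interior of the cone spanned by the edges \cite{CM21}. There are none if $G$ is bipartite.

Much less is known about the minimization of holding costs. Exact results concern particular graphs. On the `N-graph' with costly extreme nodes, a threshold policy is optimal for the BM model \cite{BCD19}. Jean and Moyal \cite{JM24} proved the analogous result for the discounted GM model, which is unstable on that graph. Their threshold on the diagonal edge depends on the imbalance of the buffer.

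On general graphs the results are approximate. In \cite{GW14}, a lower bound based on an imbalance process is attained to first order, under conditions on the network. The sharpest results we know give a {\em bounded} optimality gap for the average cost in heavy traffic: see \cite{BM15} for the BM model, \cite{NBM26} for the GM model and \cite{NB26} for hypergraphs. These three works assume a unique bottleneck, which makes the relaxed problem one-dimensional, and they do not identify the term of order one. A numerical method for high-dimensional problems in heavy traffic is given in \cite{AX25}. For matching rewards, see \cite{NS19,KAG}.

In this work we identify the term of order one, and make the gap {\em vanish}, on every finite graph and with any number of bottlenecks. Costs and arrival rates are assumed positive. Theorem \ref{thm:main} covers the discounted cost as the discount factor tends to one, including unstable models, and the average cost as the rates approach the boundary of the stability region along a line. It also shows that the structure found in \cite{JM24} is asymptotically general. The graph splits into blocks joined by `diagonal' edges, and up to $o(1)$ it is optimal to control these edges by thresholds that depend only on the imbalances of the blocks.

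As in \cite{Har88,Meyn,GW14}, we relax the problem to the control of the imbalances. Three effects could each contribute a term of order one: the imbalances are not Brownian, diagonal edges can only be matched at a bounded speed, and items must wait inside the blocks. We show that the first two contribute $o(1)$, and we compute the third. The second is the delicate one. Optimal singular controls in several dimensions are usually described allowing for jumps, see \cite{DF21}, and a jump that lowers the running cost would entail a loss of order one at bounded speed. We rule this out directly for the random walk, although the cost is not strictly convex.

Section \ref{sec:model} defines the model. Section \ref{sec:opt} introduces the blocks, the auxiliary problems and the threshold rules, and states the main result, which is proved in Section \ref{sec:proof}.

\section{Preliminary}\label{sec:model}
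\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $\gre_i$ for the canonical basis vectors, $|\cdot|$ for the $\ell^1$ norm, and $y^\pm$ for positive and negative parts. The letter $C$ is a constant that may change from line to line, and $f\lesssim f'$ means $f\le Cf'$. Constants may depend on the data $G,c,\nu,\beta,\x$ below, but never on the parameters $\delta,s,a$. For a random sequence $(f_n)$, set
\[
\av{f}_\gamma=(1-\gamma)\sum_{n\ge0}\gamma^n\,\E f_n\quad(0<\gamma<1),\qquad
\av{f}_1=\limsup_{n\to\infty}\frac1n\sum_{j<n}\E f_j .
\]
The index is omitted when it is clear.

\subsection{A general stochastic matching model}
Let $G=(V,E)$ be a finite simple graph. Its incidence matrix $B$ has columns $\ell_e=\gre_i+\gre_j$, for $e=\{i,j\}$. The arrivals $A_1,A_2,\dots$ are IID, with $\PP(A_n=\gre_i)=\mu_i$. A {\em policy} from $\x\in\N^V$ is a non-decreasing $\N^E$-valued sequence $(M_n)_{n\ge0}$, adapted to the arrivals and to an independent randomization, such that
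\[
Y_n:=\x+A_1+\dots+A_n-BM_n\ge0 .
\]
Given costs $c\in(0,\infty)^V$, we let $J_\gamma(\x)=\inf\av{c\cdot Y}_\gamma$, the infimum being over all policies. In \cite{JM24} the cost is charged before matching and is not normalized. The value function considered there equals $c\cdot\x+\frac{\gamma}{1-\gamma}(J_\gamma(\x)+c\cdot\mu)$.

Fix a probability $\nu$ on $V$ with positive entries, and $\beta\in\R^V$ with zero sum. We take $\mu=\nu+\delta\beta$ and let $\delta\downarrow0$, in one of two regimes.
\begin{itemize}
\item[(D)] {\em Discounted cost.} Here $\gamma=1/(1+\delta^2)$, and $\nu,\beta$ are arbitrary. The case $\beta=0$ is that of fixed rates.
\item[(A)] {\em Average cost.} Here $\gamma=1$, and $\mu$ is stabilizable, that is, interior to $B\R_+^E$, for all small $\delta>0$.
\end{itemize}

\section{Optimization on a general graph}\label{sec:opt}
\subsection{Blocks and imbalances}
Consider the linear program $\min\{c\cdot y: Bm+y=\nu,\ m\ge0,\ y\ge0\}$. Its dual maximizes $p\cdot\nu$ subject to $p\le c$ and $p\cdot\ell_e\le0$ for all $e$. By the Goldman--Tucker theorem \cite{GT56}, there are strictly complementary optimal solutions, so that
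\[
E_0:=\{e:m_e>0\}=\{e:p\cdot\ell_e=0\},\qquad O:=\{i:y_i>0\}=\{i:p_i=c_i\}.
\]
The edges of $E_1=E\setminus E_0$ are called {\em diagonal}, and we set $r_e=-p\cdot\ell_e>0$ for $e\in E_1$. The connected components of $(V,E_0)$ are called {\em blocks}. As $p$ changes sign along the edges of $E_0$, there are three kinds of blocks.
\begin{itemize}
\item {\em Overloaded} blocks meet $O$. They are bipartite, with their nodes of $O$ on one side.
\item {\em Odd} blocks are non-bipartite, and $p$ vanishes on them.
\item {\em Critical} blocks $K_1,\dots,K_d$ are bipartite and do not meet $O$.
\end{itemize}
Let $K_k^\pm$ be the two sides of $K_k$. The {\em imbalances} of $y\in\R^V$ are
\[
w_k(y)=\sum_{i\in K_k^+}y_i-\sum_{i\in K_k^-}y_i,\qquad k=1,\dots,d.
\]
We have $w(\nu)=0$, and $w(\ell_e)=0$ for $e\in E_0$. Let $b$ be the matrix with columns $b_e=w(\ell_e)$, $e\in E_1$, and set $\theta=w(\beta)$ and $\sigma_k^2=\mu(K_k)$.

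In regime (A) the program has value zero. So $O$ is empty, and $p$ is a linear combination of the $w_k$. As $r>0$ and $w$ is onto,
\begin{equation}\label{eq:cone}
\begin{gathered}
\text{some linear form is positive on all the $b_e$,}\\
\text{and $\theta$ is interior to the cone $\mathcal K:=b\R_+^{E_1}$.}
\end{gathered}
\end{equation}
In particular $|u|\lesssim|bu|$ for $u\ge0$. Having noted this, {\em in regime (A) we reset $p=0$ and $r=0$.}

In both regimes, let $\bar c=c-p$, $h_k^\pm=\min_{i\in K_k^\pm}\bar c_i>0$, and
\[
h(y)=\sum_{k=1}^d\left(h_k^+y_k^++h_k^-y_k^-\right),\qquad y\in\R^d.
\]
A non-critical block $K$ has one {\em local cost}, $\hat c=\bar c|_K$. A critical block has two, $\hat c^+$ and $\hat c^-$, defined by $\bar c\cdot y=\pm h_k^\pm w_k(y)+\hat c^\pm\cdot y$ for $y\in\R^{K_k}$. Local costs are non-negative. Let $\mathcal E_K(y)=\hat c\cdot y|_K$, where in a critical block we use the sign of $w_k(y)$, zero being counted as positive. If $U_n$ is the diagonal part of $M_n$, then
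\begin{equation}\label{eq:split}
c\cdot Y_n=p\cdot(\x+A_1+\dots+A_n)+r\cdot U_n+h(w(Y_n))+\sum_K\mathcal E_K(Y_n).
\end{equation}

\subsection{Two auxiliary problems}
The first one is the average cost problem of a single block, with an unlimited stock of its cheapest items.

\begin{definition}\label{def:local}
Let $\hat c$ be a local cost of a block $K$, and $R=\{i\in K:\hat c_i=0\}$. Its {\em local value} is the infimum of $\E[\hat c\cdot Y]$ over random triples $(Y,A,m)$ such that:
\begin{enumerate}
\item $Y\in\N^{K\setminus R}$, $A$ is an arrival of law $\nu$ independent of $Y$, and $m\in\N^{E_0}$ is supported on the edges of $K$;
\item $(Y+A-Bm)|_{K\setminus R}$ has the law of $Y$;
\item $\E(Bm)_i\le\nu_i$ for $i\in R$.
\end{enumerate}
\end{definition}

No edge of $E_0$ joins two nodes of $R$, so $|m|\le|Y|+1$. The local values are finite by Lemma \ref{lem:cycle}. Denote them by $g_K$ for non-critical blocks and by $g_k^\pm$ for critical ones, and set
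\[
g=\sum_{K\text{ non-critical}}g_K+\sum_{k=1}^d\frac{h_k^-g_k^++h_k^+g_k^-}{h_k^++h_k^-},\qquad
z_k=\frac{g_k^+-g_k^-}{h_k^++h_k^-}.
\]
These numbers depend on neither $\delta$ nor $\beta$. With $\bar g(y)=\sum_Kg_K+\sum_kg_k^{\operatorname{sign}y_k}$, they satisfy
\begin{equation}\label{eq:shift}
h(y)+\bar g(y)=h(y+z)+g\quad\text{if }|y_k|>|z|\text{ for all }k,
\end{equation}
and the difference of the two sides is bounded on $\R^d$.

\begin{definition}
Let $Z$ be a Brownian motion with drift $\theta$ and covariance $\operatorname{diag}(\sigma_k^2)$. For $a>0$ and $y\in\R^d$, let
\[
\Phi_a(y)=\inf_U\E\int_0^\infty ae^{-at}\left[h(y+Z_t-bU_t)+r\cdot U_t\right]dt,
\]
over non-decreasing $\R_+^{E_1}$-valued processes adapted to $Z$ and to an independent randomization. The {\em Brownian value} is $\Phi=\Phi_1$ in regime (D), and the constant $\Phi=\limsup_{a\downarrow0}\Phi_a(0)$ in regime (A).
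\end{definition}

Note that $\Phi$ depends on $\delta$ only through $\sigma$, and that $\Phi=0$ if $d=0$.

\subsection{Threshold-type decision rules}
\begin{definition}
Suppose that for each diagonal edge $e$ with $b_e\ne0$, each line parallel to $b_e$ carries a {\em threshold} $y_0$, possibly at infinity. The points $y_0+tb_e$, $t>0$, are said to {\em exceed} the threshold of $e$. A map $u:\R^d\to\R_+^{E_1}$ is a {\em threshold-type decision rule} if $u(y)$ is made of successive moves from $y$, each along some $-b_e$ and through points exceeding the threshold of $e$, and if $y-bu(y)$ exceeds no threshold.
\end{definition}

We say that a policy {\em tracks} such a rule if it requests diagonal matches by running the rule on the rescaled imbalances, slowing it down to a bounded speed and rounding. The other matches are then requested by each block separately, and requests are executed when the items are present. Sections \ref{sec:slow} and \ref{sec:end} give the construction.

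Take for instance the `N-graph' $0-1-2-3$ with $\nu_0=\nu_1$ and $\nu_2=\nu_3$. The only diagonal edge is $\{1,2\}$, and $w(\x)=(x_1-x_0,x_2-x_3)$. The lines are indexed by $(x_1-x_0)-(x_2-x_3)$, which is the index of the thresholds in \cite{JM24}.

\subsection{Main result}
\begin{theorem}\label{thm:main}
Fix a finite graph $G$, positive costs $c$, a positive law $\nu$, a direction $\beta$ and a state $\x$. In each of the regimes (D) and (A), as $\delta\downarrow0$,
\[
J_\gamma(\x)=\frac{p\cdot\mu}{\delta^2}+\frac1\delta\,\Phi\big(\delta w(\x)+\delta z\big)+p\cdot\x+g+o(1).
\]
Moreover, there are policies tracking a threshold-type decision rule whose cost is $J_\gamma(\x)+o(1)$.
\end{theorem}

\begin{corollary}\label{cor:main}
(i) For a fixed positive law $\mu=\nu$, as $\gamma\uparrow1$,
\[
J_\gamma(\x)=\frac{\gamma\,p\cdot\mu}{1-\gamma}+\frac{\Phi(0)}{\sqrt{1-\gamma}}+p\cdot\x+\nabla\Phi(0)\cdot(w(\x)+z)+g+o(1).
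\]
(ii) In regime (A), $\Phi=\phi_0+\delta\phi_1+o(\delta)$ for some constants $\phi_0,\phi_1$, and
\[
J_1(\x)=\phi_0/\delta+\phi_1+g+o(1).
\]
\end{corollary}

\begin{remark}\rm
Suppose that $d=1$ in regime (A), and name the sides so that $\mu(K_1^+)<\mu(K_1^-)$. The classical solution of the one-dimensional Brownian problem (see \cite[Section 7.4]{Meyn}) gives
\[
J_1(\x)=\frac{h_1^-\,\mu(K_1)}{2\,(\mu(K_1^-)-\mu(K_1^+))}\log\Big(1+\frac{h_1^+}{h_1^-}\Big)+g+o(1).
\]
The first term is the one obtained in \cite{NBM26} up to $O(1)$. For the triangle with unit costs and $\mu_1\uparrow1/2$, we have $g=0$ and $J_1=\log2/(2-4\mu_1)+o(1)$. For general $d$ we claim no closed form for $\Phi$. We also give no rate for the $o(1)$, and our policies use memory and randomization.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We first study the control of the imbalances alone. We compare its value with $\Phi$ (Proposition \ref{prop:brown}), and show that it is nearly attained at bounded speed (Proposition \ref{prop:slow}). We then add the costs inside the blocks. If $d=0$, Sections \ref{sec:value}--\ref{sec:slow} are trivial, with zero value and zero control.

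\subsection{Properties of value functions}\label{sec:value}
For a {\em mesh} $s\in(0,\delta]$, let $\xi$ equal $\pm\gre_k$ with probability $(\sigma_k^2\pm s\theta_k)/2$, and $0$ otherwise. For $s=\delta$, this is the law of $w(A_1)$. Let $Z$ now be the walk that makes a step $s\xi$ every $s^2$ units of time. Its generator is $L_sf(y)=s^{-2}\E[f(y+s\xi)-f(y)]$, and $L_0$ denotes the Brownian generator. Times are rounded to $s^2\N$, integrals in time are the corresponding sums, and $t-$ is the step before $t$. A control is an adapted non-decreasing $U$ in $\R_+^{E_1}$, and it yields the state $W_t=y+Z_t-bU_t$. We set $U_{0-}=0$ and $W_{0-}=y$.

Let $\eps=\delta^{2/3}$, let $\varphi_\eps$ be the centered Gaussian density of covariance $\eps^2I$, and $H=h*\varphi_\eps$. Then $H$ is convex and Lipschitz, $|D^2H|\lesssim1/\eps$, and
\begin{equation}\label{eq:smooth}
h(y)\le H(y)\le H*\varphi_\eps(y)\le h(y)+C\eps\sum_ke^{-y_k^2/4\eps^2}.
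\end{equation}
For $a=1$ in regime (D), and any $a\in(0,1]$ in regime (A), let
\[
F_{s,a}(y)=a^{-1}\inf_U\av{H(W)+r\cdot U}_{1/(1+as^2)} .
\]
For a function $F$ and $u\ge0$, we use the notation
\begin{gather*}
N_u(y)=F(y-bu)+r\cdot u-F(y),\\
P_k^\pm(y)=\pm\frac{F(y\pm s\gre_k)-F(y)}{s},\qquad\Gamma_k=\frac{P_k^+-P_k^-}{s},
\end{gather*}
so that
\begin{equation}\label{eq:gen}
L_sF=\tfrac12\sum_k\sigma_k^2\Gamma_k+\tfrac12\,\theta\cdot(P^++P^-).
\end{equation}
A move $u$ is {\em free} at $y$ if $N_u(y)=0$. A {\em rest point} is a point with no non-zero free move.

\begin{lemma}\label{lem:value}
There are a convex function $F=F_s$ and a function $Q=Q_s$, with $Q=F=F_{s,1}$ in regime (D) and $Q$ a bounded constant in regime (A), such that:
\begin{enumerate}
\item[(i)] $N_u\ge0$, and $L_sF\ge Q-H$ with equality at rest points. Each $y$ has a free move $u^\star(y)$ of maximal norm. It leads to a rest point $y^\star$ with $H(y^\star)+r\cdot u^\star(y)\le H(y)$, and $u^\star$ is a threshold-type decision rule.
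\item[(ii)] $|P^\pm(y)|+\Gamma_k(y)\lesssim1+|y|$, and
\begin{equation}\label{eq:taylor}
|F(y+\zeta)-F(y)-P^+(y)\cdot\zeta|\lesssim(1+|y|+|\zeta|)(|\zeta|^2+s^2).
\end{equation}
\item[(iii)] In regime (A), $F(y)\ge|y|^2/C-C$ at rest points, and $|aF_{s,a}(y)-Q|\lesssim a$ for $|y|\le1$.
\item[(iv)] Let $(W,U)$ be the {\em optimal trajectory}, which applies $u^\star$ at each step, from $|y|\le1$. For $j\in\N$, let $\Lambda_j$ be the least $\Lambda\ge1$ such that
\[
|W_t|+|U_{j+1}-U_t|\le\Lambda+C_0(j+1-t)\quad\text{for all }0-\le t\le j+1,
\]
where $C_0$ is a large constant. For each $m$, $\E\Lambda_j^m$ is $O((1+j)^m)$ in regime (D) and $O(1)$ in regime (A). Also $\av{H(W)+r\cdot U}=Q(y)$, with index $1/(1+s^2)$ in regime (D) and $1$ in regime (A).
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F_{s,a}$ is convex, since the cost is jointly convex in $(y,U)$. It solves the Bellman equation
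\[
F_{s,a}(y)=\min_{u\ge0}\Big\{r\cdot u+\frac{s^2H(y-bu)+\E F_{s,a}(y-bu+s\xi)}{1+as^2}\Big\},
\]
where the minimum is attained because $r>0$ or by \eqref{eq:cone}. Hence it satisfies $N_u\ge0$ and $L_sF_{s,a}\ge aF_{s,a}-H$, and each $y$ has a free move $u$ to a point of equality. As $N_u$ is minimal at $y$, we have $L_sF_{s,a}(y)\le L_sF_{s,a}(y-bu)$. This gives $H(y-bu)+r\cdot u\le H(y)$.

\smallskip
\noindent\underline{Step I: construction of $F$ in regime (A).}
Let $\pi(y)$ be the distance from $y$ to $\mathcal K$. To go from $y$ to $y'$, wait for the first $t\ge1$ such that $y-y'+Z_t\in\mathcal K$, and then jump. By \eqref{eq:cone}, this time has an exponential tail beyond $C(1+|y-y'|)$. Therefore
\[
aF_{s,a}(0)\lesssim1,\qquad F_{s,a}(y)\le F_{s,a}(y')+C(1+|y|+|y'|)^2.
\]
Take a point of equality $y$ where $F_{s,a}$ is within $s^2$ of its infimum. There $L_sF_{s,a}\ge-1$, so $H(y)\lesssim1$ and $|y|\lesssim1$. Since subtracting an element of $\mathcal K$ cannot decrease $F_{s,a}$, we obtain
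\[
-C\le F_{s,a}(y)-F_{s,a}(0)\le C(1+\pi(y))^2\quad\text{for all }y .
\]
By convexity, along some sequence $a\downarrow0$ these differences converge locally uniformly to a function $F$, and $aF_{s,a}$ to a constant $Q$. The properties of the first paragraph pass to the limit, the moves being bounded. Convexity also shows that the Lipschitz constant of $F$ near $y$ is $O(1+\pi(y))$.

Under any control, $|W_t|\ge\pi(y)-|Z_t|$. Bounding from below the cost up to time $\pi(y)/C$, and letting $a\downarrow0$, gives $F\ge\pi^2/C-C$. At a point of equality, \eqref{eq:gen} and $\Gamma_k\ge0$ give $H=Q-L_sF\lesssim1+\pi$. So $F(y)\ge|y|^2/C-C$ at such points.

\smallskip
\noindent\underline{Step II: assertions (i) and (ii).}
The free moves at $y$ form a compact set, because $r>0$ in regime (D), and by \eqref{eq:cone} and $F\ge\pi^2/C-C$ in regime (A). We choose $u^\star$ measurably. Since $N_{u+u'}(y)=N_u(y)+N_{u'}(y-bu)$, the quantity $N_u$ is non-decreasing in $u$, and $y^\star$ is a rest point. A rest point is a point of equality, and the inequality on $H$ follows as above. The map $t\mapsto F(y+tb_e)-tr_e$ is convex and non-increasing. It thus decreases strictly up to a threshold, possibly infinite, and is constant afterwards. So $u^\star$ is of threshold type.

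The bound on $P^\pm$ was shown in regime (A), and $F$ is Lipschitz in regime (D). The bound on $\Gamma_k\ge0$ follows at rest points from \eqref{eq:gen}. In general $\Gamma_k(y)\le\Gamma_k(y^\star)$, because $N_{u^\star(y)}$ is minimal at $y$, and $|y^\star|\lesssim1+|y|$. Summing second differences gives \eqref{eq:taylor} for $\zeta\in s\Z\gre_k$. Convexity extends it to all $\zeta$, since any subgradient lies between $P^-$ and $P^+$.

\smallskip
\noindent\underline{Step III: assertions (iii) and (iv).}
In regime (D), the zero control shows that $F\le H+C$. So $F(W)+r\cdot U$ has increments $O(s)$ and drift at most $C$. As $F\ge0$ and $r>0$, Azuma's inequality bounds the moments of $\Lambda_j$.

In regime (A), let $f=(F+C)^{1/2}$, which is of order $1+|y|$ at rest points. Free moves leave $f$ unchanged, and a step of $Z$ changes it by $O(s)$. At large rest points, $L_sf\le(Q-H)/2f\le-1/C$. For small $\lambda>0$ this gives $L_se^{\lambda f}\le C-e^{\lambda f}/C$ at rest points, hence $\sup_t\E e^{\lambda f(W_t)}\lesssim1$. By Azuma's inequality, the maximum of $|W|$ over any unit interval has an exponential tail. The moments of $\Lambda_j$ follow, since $|U_{t'}-U_t|\lesssim|W_t|+|W_{t'}|+|Z_{t'}-Z_t|$.

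Summing $L_sF(W)=Q(W)-H(W)$ along the trajectory gives its cost. In regime (A), the same sum with discount gives $aF_{s,a}(y)\le Q+Ca$, as $F\ge-C$. Conversely, moves do not decrease $F_{s,a}$, so $\av{L_sF_{s,a}(W)}_1\le0$. Hence $Q=\av{H(W)}_1\ge a\inf F_{s,a}\ge aF_{s,a}(y)-Ca$.
\end{proof}

\begin{lemma}\label{lem:occ}
Consider a control from $|y|\le1$ such that $\av{h(W)+r\cdot U}\lesssim1$, with index $1/(1+as^2)$. Then, for any $k$ and any interval $I$ of length $|I|\ge s$,
\[
\av{|U_t-U_{t-}|}\lesssim s^2,\qquad\av{\ind\{W_k\in I\}}\lesssim|I| .
\]
This also holds with index $1$ in regime (A), if $\sup_t\E|W_t|\lesssim1$. Consequently, replacing $H$ by $h$ changes $aF_{s,a}(y)$ by $O(\eps^2)$.
\end{lemma}

\begin{proof}
We have $\av{|U_t-U_{t-}|}\le as^2\av{|U|}$. In regime (D), use $r>0$. In regime (A), use $|U|\lesssim1+|Z|+|W|$, which also settles the index $1$. Summing the increments of $f(W)$ now gives $\av{L_sf(W)}\lesssim1$ for any $1$-Lipschitz $f$. Take $f(y)=(|I|^2+(y_k-y_0)^2)^{1/2}$, with $y_0$ the center of $I$. Then $L_sf\ge\ind\{y_k\in I\}/(C|I|)-C$, which proves the second bound. For the last assertion, apply this bound and \eqref{eq:smooth} to nearly optimal controls for $h$.
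\end{proof}

\subsection{Comparison with the Brownian problem}
We mollify a value function and use it as a test function, following Krylov \cite{Kry00}. Pointwise bounds on its derivatives would at best give an error $O(\delta)$, where we need $o(\delta)$. The gain comes from the regularity of the occupation measure, in the spirit of \cite{BKR01}.

\begin{proposition}\label{prop:brown}
For $|y|\le1$, we have $|Q_\delta(y)-\Phi(y)|\lesssim\delta^{4/3}$.
\end{proposition}

\begin{proof}
Let $s,s'\le\delta$, let $\tilde F=F_s*\varphi_\eps$, and let $(W,U)$ be the optimal trajectory of mesh $s'$. Moves do not decrease $\tilde F(W)+r\cdot U$. Moreover $L_s\tilde F\ge(Q_s-H)*\varphi_\eps$ and $\tilde F\ge F_s$. Summing the increments of $\tilde F(W)+r\cdot U$ yields, in both regimes,
\begin{equation}\label{eq:compare}
Q_s(y)\le Q_{s'}(y)+\av{(H*\varphi_\eps-H)(W)}+\av{(L_s-L_{s'})\tilde F(W)}.
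\end{equation}
The second term is $O(\eps^2)$ by \eqref{eq:smooth} and Lemma \ref{lem:occ}.

Write $\varphi_\eps=\varphi*\varphi$, with $\varphi=\varphi_{\eps/\sqrt2}$. As $s\le\eps$, the bound on $\Gamma_k$ gives $0\le\partial_k^2(F_s*\varphi)(y)\lesssim1+|y|$. By Taylor's formula in \eqref{eq:gen}, $(L_s-L_{s'})\tilde F$ is a combination, with coefficients $O(\delta^2)$, of averages of $\partial_k^3\tilde F$ and $\partial_k^4\tilde F$ over shifts of size at most $\delta$. The third derivatives are $O((1+|y|)/\eps)$. For the fourth ones, we claim that
\begin{equation}\label{eq:gain}
\av{\partial_k^2(f*\varphi)(W)}\lesssim1/\eps\quad\text{whenever }|f(y)|\lesssim1+|y|.
\end{equation}
Indeed, let $\psi=\int_0^\infty e^{-t}e^{tL_0}\partial_k^2(f*\varphi)\,dt$, so that $\partial_k^2(f*\varphi)=\psi-L_0\psi$. Differentiating the Gaussian kernel gives
\[
|D^j\psi(y)|\lesssim(1+|y|)\int_0^\infty\frac{(1+t)e^{-t}\,dt}{(t+\eps^2)^{1+j/2}}\lesssim(1+|y|)\,\eps^{-\max(j,1)}.
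\]
Thus $|(L_{s'}-L_0)\psi|\lesssim(1+|y|)\delta^2\eps^{-4}=(1+|y|)/\eps$. Summing the increments of $\psi(W)$ gives $\av{-L_{s'}\psi(W)}\lesssim1/\eps$, because the moves made during $[j,j+1]$ contribute $O(\Lambda_j^2/\eps)$. This proves \eqref{eq:gain}. Exchanging $s$ and $s'$ in \eqref{eq:compare}, we get
\[
|Q_s(y)-Q_{s'}(y)|\lesssim\eps^2+\delta^2/\eps\lesssim\delta^{4/3}.
\]

It remains to check that, for fixed $a$ and $\delta$, the optimal cost of mesh $s$ with running cost $h$ tends to $\Phi_a(y)$ as $s\downarrow0$. Cut time into intervals of length $\lambda$. By the central limit theorem, the increments of the walk and of the Brownian motion can be coupled, independently on each interval, with mean error $o(1)$. A controller who observes one noise can simulate the other at the end of each interval, and so replay any control for it with delay $\lambda$. The new state at time $t+\lambda$ differs from the old one at time $t$ by $O(\sqrt\lambda)+(t/\lambda)o(1)$ in mean. Sampling a monotone control on $s^2\N$ adds a vanishing error. As $h$ is Lipschitz, letting $s\downarrow0$ and then $\lambda\downarrow0$ proves the convergence. We conclude with Lemma \ref{lem:occ} and, in regime (A), Lemma \ref{lem:value}(iii).
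\end{proof}

\subsection{Slowing down the optimal control}\label{sec:slow}
From now on $s=\delta$ and $L=L_\delta$. For an optimal trajectory, define
\[
\Psi_t=H(W_t)+r\cdot U_t,\qquad S_t=F(W_t)+r\cdot U_t .
\]
Its moves leave $S$ unchanged and do not increase the running cost $\Psi$. The saving in running cost of a move $u$ is $\Delta_u(y)=H(y)-H(y-bu)-r\cdot u$. The next lemma says that a trajectory is unlikely to stay in a small ball while a move with a large saving becomes almost free. It plays the role that Hopf's lemma has in the regularity theory of singular control, see \cite{SS89}.

\begin{lemma}\label{lem:key}
Fix $\alpha\in(0,1)$ and $R_0$, on which the constants in (a)--(c) may depend. Let $(W,U)$ be the optimal trajectory from $|y|\le R_0$, and $\delta^2\le t\le1$.
\begin{enumerate}
\item[(a)] For $\lambda\le1$, $\PP(N_{U_t}(y)\ge\lambda)\lesssim t/\lambda$.
\end{enumerate}
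Suppose also that $y$ is a rest point, $|u|\le R_0$ and $\Delta_u(y)\ge\alpha$. Let $\tau$ be the first time $|W-y|+|Z|\ge\eta$, where $\eta/\alpha$ is a small enough constant, independent of $R_0$.
\begin{enumerate}
\item[(b)] $\E[\tau\wedge t]\lesssim N_u(y)+\delta^2+t^2$.
\item[(c)] If $\lambda'\ge\delta$, $\lambda\to0$ and $\lambda'/\lambda\to0$, then uniformly in $y$ and $u$,
\[
\PP\Big(\tau\ge\lambda,\ \min_{t<\tau}N_u(W_t)\le\lambda'\Big)\longrightarrow0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
As long as $S\le S_0+1$ and $|Z|\le1$, both $W$ and $U$ are bounded, because $r>0$ or by Lemma \ref{lem:value}(iii). Meanwhile $S$ has increments $O(\delta)$ and bounded drift. So one of these two limits is crossed before $t$ with probability $O(t)$. In Steps I and II, each trajectory is stopped at that crossing, or at $t$, or at an earlier stopping time.

\smallskip
\noindent\underline{Step I: the gradient is almost a martingale.}
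Write $P_k^+(W)=P_k^+(W_0)+\mathcal M+I$, where the martingale $\mathcal M$ sums the centered increments due to the steps of $Z$. These are $O(\delta)$ by \eqref{eq:taylor}. Each increment of $I$ is the sum of $\delta^2LP_k^+(W)$ and of the change due to a move. By Lemma \ref{lem:value}(i), the first term is at least $-C\delta^2$ and the second is non-negative. For $P_k^-$, the corresponding terms are at most $C\delta^2$ and non-positive.

Now $P_k^+-P_k^-=\delta\Gamma_k\in[0,C\delta]$. So all these terms are $O(\delta)$, and at any time the conditional mean of the remaining increase of $I$ is at most $C(t+\delta)$. For the non-decreasing process $\tilde I_{t'}=I_{t'}+Ct'$, we have
\[
\E\tilde I_t^2\le2\,\E\sum_{t'\le t}(\tilde I_{t'}-\tilde I_{t'-})(\tilde I_t-\tilde I_{t'-})\lesssim(t+\delta)\,\E\tilde I_t .
\]
Therefore
\begin{equation}\label{eq:comp}
\E I_t^2\lesssim(t+\delta)^2,\qquad\E\sum_{t'<t}\big(\delta^2LP_k^+(W_{t'})\big)^2\lesssim\delta(t+\delta).
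\end{equation}
In particular $\E|P^+(W_t)-P^+(W_0)|^2\lesssim t$, whence $|\E[P^+(W_t)\cdot Z_t]|\lesssim t$. By \eqref{eq:taylor},
\[
N_{U_t}(y)=S_t-S_0+F(W_t-Z_t)-F(W_t)\le S_t-S_0-P^+(W_t)\cdot Z_t+C(|Z_t|^2+\delta^2).
\]
The mean of the right-hand side is $O(t)$, and (a) follows from Markov's inequality.

\smallskip
\noindent\underline{Step II: assertion (b).}
Let $(W',U')$ first make the move $u/2$ to $y'=y-bu/2$, and then follow $u^\star$ with the same noise. Define $\Psi',S'$ accordingly, the move $u/2$ being included in $U'$. Let $\tau'$ be the minimum of $\tau$, $t$ and the crossing times of the two trajectories. It suffices to show that $\E\tau'\lesssim\omega:=N_u(y)+\delta^2+t^2$.

Consider $\mathcal D=F(W)+F(W')-2F((W+W')/2)\ge0$. At the pair $(y,y')$ it equals $N_{u/2}(y)-2N_{u/4}(y)\le N_u(y)$. Moves do not increase it, as they are free for $W$ and $W'$. Its drift is at most $\mathcal D$, by Lemma \ref{lem:value}(i) and the convexity of $H$. So $\E\mathcal D\lesssim N_u(y)$ at all stopping times up to $\tau'$. Next, $F(W+\zeta)+F(W'-\zeta)\ge2F((W+W')/2)$ for all $\zeta$. Using \eqref{eq:taylor} and optimizing in $\zeta$, we get
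\begin{equation}\label{eq:coco}
|P^+(W)-P^+(W')|^2\lesssim\mathcal D+\delta^2 .
\end{equation}
With \eqref{eq:comp}, this gives $\E(\mathcal M-\mathcal M')_{\tau'}^2\lesssim\omega$.

A step $\xi=-\gre_k$ changes $P_k^+(W)-P_k^+(W')$ by exactly $-\delta(\Gamma_k(W)-\Gamma_k(W'))$, and its probability is bounded below. Computing the variance of $\mathcal M-\mathcal M'$, and bounding the centering terms by \eqref{eq:comp}, we obtain
\[
\E\int_0^{\tau'}(\Gamma_k(W)-\Gamma_k(W'))^2\lesssim\omega .
\]
By \eqref{eq:gen} and \eqref{eq:coco}, the same bound holds for $LF(W)-LF(W')$. This difference equals $\Psi'-\Psi$ in regime (A), and $\Psi'-\Psi+S-S'$ in regime (D). As $\E(S-S')^2\lesssim N_u(y)+t$ up to $\tau'$,
\begin{equation}\label{eq:close}
\E\int_0^{\tau'}(\Psi-\Psi')^2\lesssim\omega .
\end{equation}

We now bound $\Psi-\Psi'$ from below. Let $\Psi^\circ=H(y'+Z)+r\cdot u/2$ and $S^\circ=F(y'+Z)+r\cdot u/2$. The process $S'-S^\circ$ is non-negative and starts at $0$. Its drift is bounded, and is at most $(S'-S^\circ)+\Psi^\circ-\Psi'$. Hence $\E\int_0^{\tau'}(\Psi'-\Psi^\circ)\lesssim t^2$. By convexity of $H$ we have $\Delta_{u/2}(y)\ge\alpha/2$, so $\Psi-\Psi^\circ\ge\alpha/4$ before $\tau$. Using $x\le\alpha/8+2x^2/\alpha$ and \eqref{eq:close},
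\[
\frac\alpha4\,\E\tau'-Ct^2\le\E\int_0^{\tau'}(\Psi-\Psi')\le\frac\alpha8\,\E\tau'+C\omega ,
\]
which proves (b).

\smallskip
\noindent\underline{Step III: assertion (c).}
Write $N=N_u(W)$. We first show that there is a constant $\vartheta\in(0,1)$ such that, if $\delta/2\le N_0=o(1)$,
\begin{equation}\label{eq:scale}
\PP(\tau<\tau_0)\ge1/C,\qquad\text{where $\tau_0$ is the first time }N\le\vartheta N_0 .
\end{equation}
Free moves do not decrease $N$. Before $\tau$, Lemma \ref{lem:value}(i) gives $LN_u(W)\ge\Delta_u(W)\ge\alpha/2$. Since $N_u\ge0$, the argument for \eqref{eq:coco} gives $|P^+(W-bu)-P^+(W)|^2\lesssim N+\delta^2$. So before $\tau\wedge\tau_0$, a step of $Z$ changes $N$ by $O(\delta\sqrt N)$, which is $o(N)$.

The function $f(x)=(x/(1+x))^\rho$, for $\rho<1$, is increasing and satisfies $x|f''|\le(1-\rho)f'+2f$. Let $t=qN_0$, with $q$ a large constant. Before $\tau\wedge\tau_0$, the drift of $f(N/t)$ is at least
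\[
t^{-1}\big(\alpha f'/2-C(1-\rho)f'-Cf\big)\ge-Cf/t ,
\]
if $\rho$ is fixed close enough to $1$, independently of $q$ and $\vartheta$. Hence $\E f(N_{t\wedge\tau\wedge\tau_0}/t)\ge q^{-\rho}/C$. As $f(x)\le\min(1,x^\rho)$, for small $\vartheta$ we get $\PP(\tau_0>t\wedge\tau)\ge q^{-\rho}/C$. But (b) gives $\PP(\tau>t)\le C/q+o(1)$. Since $\rho<1$, a large $q$ yields \eqref{eq:scale}.

Now set $\bar\lambda=\sqrt{\lambda\lambda'}$. If $N_u(y)\le\bar\lambda$, then $\PP(\tau\ge\lambda)\to0$ by (b). Otherwise, $N$ must pass before $\tau$ below all the levels $(\vartheta/4)^i\bar\lambda\ge\lambda'$, whose number tends to infinity. When it first passes below a level, it is above half of that level. Apply \eqref{eq:scale} from there, with $\alpha/2$, $R_0+1$ and $2\eta$ in place of $\alpha$, $R_0$ and $\eta$. With conditional probability at least $1/C$, the time $\tau$ comes before the next level is reached. This proves (c).
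\end{proof}

\begin{lemma}\label{lem:drop}
Start the optimal trajectory from $y=O(\delta)$. For $\alpha\in(0,1)$ and $j\in\N$, the probability that
\[
\Psi_{t'}-\Psi_t\ge\alpha\quad\text{for some }t\in[j,j+1]\text{ and }t'\in[t-\delta^{9/10},t],\ t'\ge0-,
\]
tends to $0$ with $\delta$. In regime (A), the convergence is uniform in $j$.
\end{lemma}

\begin{proof}
A step of $Z$ changes $\Psi$ by $O(\delta)$, with conditional mean $O(\delta^2/\eps)$, and moves do not increase $\Psi$. By Azuma's inequality we may thus assume that, over any interval of length at most $2\delta^{4/5}$ meeting $[j,j+1]$, $Z$ moves and $\Psi$ rises by at most $\delta^{1/10}$. As $\Psi\ge0$ and $\Psi_{0-}=o(1)$, this excludes $t\le\delta^{4/5}$.

Fix $\eta$ small compared with $\alpha$. Let $T_0=(j-1)^+$, and let $T_{m+1}$ be the first time after $T_m$ at which $|W-W_{T_m}|+|Z-Z_{T_m}|\ge\eta$. Between two such times, $Z$ or $U$ moves by at least $\eta/C$. So there are $R_0$ and $m_0$ such that, outside an event of arbitrarily small probability, $|W|$ and the total move are at most $R_0-1$ on $[T_0,j+1]$, and at most $m_0$ of the $T_m$ lie in this interval. Put $\lambda_i=\delta^{9/10-i/(10m_0+20)}$.

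Suppose that $t',t$ are as in the statement. For some $0\le i\le m_0$, no $t-T_m$ lies in $(\lambda_i,\lambda_{i+1}]$. Let $m$ be the last index with $T_m<t-\lambda_{i+1}$, and $T=T_{m+1}$. Then
\[
T\ge t-\lambda_i,\qquad T-T_m\ge\lambda_{i+1}/2,\qquad t'>T_m .
\]
On $[T_m,T)$, $\Psi$ falls by at most $C\eta$, so $T\le t$. Moreover $\Psi_{T-}\ge\Psi_{t'}-C\eta-o(1)$, whether $t'<T$ or not. Round $U_t-U_{T-}$ down to a vector $u\in\eta\N^{E_1}$. Then
\[
\Delta_u(W_{T_m})\ge\Psi_{T-}-\Psi_t-C\eta-o(1)\ge\alpha/2 .
\]
Also $u\le U_{T+\lambda_i}-U_{T-}$. Apply Lemma \ref{lem:key}(a) at the stopping time $T$, to the state just before the move, which is within $\delta$ of $W_{T-}$. Outside an event of vanishing probability, we get $N_u(W_{T-})\le2\sqrt{\lambda_i\lambda_{i+1}}$. So the event of Lemma \ref{lem:key}(c) occurs for the trajectory started at $T_m$. The triple $(i,m,u)$ ranges over a finite set that does not depend on $\delta$, and a union bound concludes.
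\end{proof}

\begin{proposition}\label{prop:slow}
Let $\kappa>0$ and $y=\delta(w(\x)+z)$. There is an adapted non-decreasing $\N^{E_1}$-valued sequence $(\hat U_n)$, with $\hat U_{-1}=0$, that increases by at most $\kappa n+|E_1|$ in any $n$ steps and has the following property. With $\hat W_n=w(\x+A_1+\dots+A_n)-b\hat U_n$,
\[
\av{h(\hat W+z)+r\cdot\hat U}_\gamma\le Q_\delta(y)/\delta+o(1).
\]
Moreover, $\av{|\hat U_n-\hat U_{n-1}|}_\gamma$ and $\av{\ind\{|\hat W_k|\le D\}}_\gamma$ are $O(\delta)$ for every fixed $D$.
\end{proposition}

\begin{proof}
Let $\bar U$ follow the polygonal line through the successive values of the optimal $U$, as fast as possible, subject to a length $\kappa\delta$ per step and to not passing $U_t$. Let $\bar W=y+Z-b\bar U$.

For $t\in[j,j+1]$, let $t_0\le t$ be the last time at which $\bar U=U$. Then $\kappa(t-t_0)/\delta\le|U_t-U_{t_0}|$. By the definition of $\Lambda_j$, this gives $t-t_0\lesssim\delta\Lambda_j$ and $|U_t-\bar U_t|\lesssim\Lambda_j$. As $\bar U$ runs at full speed while it lags, it does so for a total time $O(\delta\Lambda_j)$ in $[j,j+1]$.

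When it lags, $\bar U_t$ lies between $U_{t'-}$ and $U_{t'}$ for some $t'\in(t_0,t]$. By convexity,
\[
H(\bar W_t)+r\cdot\bar U_t\le\max(\Psi_{t'-},\Psi_{t'})+C|Z_t-Z_{t'}|+C\delta .
\]
By Lemma \ref{lem:drop}, the largest excess of the left-hand side over $\Psi_t$ on $[j,j+1]$ tends to $0$ in probability. It is also $O(\Lambda_j)$. With the moments of Lemma \ref{lem:value}(iv), we conclude that
\[
\av{H(\bar W)+r\cdot\bar U}_\gamma\le Q_\delta(y)+o(\delta).
\]

Now let $\hat U_n=\lfloor\bar U_{n\delta^2}/\delta+\Theta\rfloor$, with $\Theta$ independent and uniform on $[0,1)^{E_1}$. The rounding error is bounded and centered, and $h$ is linear on each orthant. So rounding changes the mean cost only when some $|\bar W_k|\lesssim\delta$. Lemma \ref{lem:occ}, applied to $\bar U$, and $h\le H$ give all the assertions.
\end{proof}

\subsection{Policies inside a block}
Let $K$ be a block. Let $\mathcal C_K$ be the set of non-negative integer combinations of the $\ell_e$, for $e\in E_0$ in $K$, and of the $\gre_i$, for $i\in O\cap K$. These vectors generate a lattice $\mathcal L_K$. It is $\Z^K$ if $K$ is overloaded, the vectors of even sum if $K$ is odd, and the vectors of zero imbalance if $K$ is critical. The vector $\nu|_K$ is a combination of all the generators with positive coefficients. Rounding $n$ times these coefficients, and expressing the remainder in the lattice, shows that for some $\kappa_0>0$,
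\begin{equation}\label{eq:lattice}
y\in\mathcal L_K,\quad n\ge1/\kappa_0,\quad\big|y-n\nu|_K\big|\le\kappa_0n\quad\Longrightarrow\quad y\in\mathcal C_K .
\end{equation}

Fix a local cost $\hat c$ with zero set $R$ and, if $K$ is critical, a node $i^\star\in R$. Consider the block alone, with arrivals of law $\nu$, and allow the queues in $R$ to be negative. A {\em cycle} is a policy from the zero state, run until a stopping time $T\ge1$ having an exponential moment. Its final state must be zero if $K$ is odd, in $\N^R$ if $K$ is overloaded, and a multiple of $\gre_{i^\star}$ if $K$ is critical. Each match uses an item outside $R$, so all queues lie in $[-T,T]$ during a cycle.

\begin{lemma}\label{lem:cycle}
The local value $\hat g$ of $\hat c$ is finite. For each $\eta>0$, there is a cycle with $\E\sum_{n\le T}\hat c\cdot Y_n\le(\hat g+\eta)\,\E T$.
\end{lemma}

\begin{proof}
A {\em correction} towards a target state waits, for at least one step, until the state minus the target is in $\mathcal C_K$, and then makes the corresponding matches. In a critical block, the target at $i^\star$ follows the current imbalance. In an overloaded block, a surplus may be left on $R$. By \eqref{eq:lattice} and Hoeffding's inequality, a correction over a distance $\zeta$ lasts more than $C\zeta+n$ steps with probability $O(e^{-n/C})$. In an odd block we also use that each arrival in $K$ changes the parity.

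Repeated corrections towards zero form a regenerative process of finite mean cost. By Wald's identity, its stationary version satisfies Definition \ref{def:local}. So $\hat g<\infty$.

Take a triple of cost at most $\hat g+\eta/2$. Drawing $m$ from its conditional law given $(Y,A)$ defines a Markov policy, for which the law of $Y$ is stationary. If $K$ is critical, the inequalities of Definition \ref{def:local} are equalities. Indeed, $\E(Bm)_i=\nu_i$ outside $R$, $w_k(Bm)=w_k(\nu)=0$, and $R$ lies on one side.

A {\em run} draws $Y_0$ with the law of $Y$, and stops at once if $|Y_0|>n$. Otherwise it corrects the queues outside $R$ to $Y_0$, follows the Markov policy for $n$ steps, and corrects these queues back to zero. In that case $|Y_n|\le2n$. Since $\E|Y|<\infty$, we have $\E[|Y|^2;|Y|\le2n]=o(n)$. So a run has mean length $n+O(1)$ and mean cost at most $(\hat g+\eta/2)n+o(n)$.

Discarding the event $|Y_0|>n$ alters the mean change of a queue in $R$ by $O(\E[|Y|;|Y|>n])=o(1)$. This mean change is thus at least $-o(1)$ in an overloaded block, and is $o(1)$ on $R\setminus\{i^\star\}$ in a critical block. Make $n'$ runs, then unit corrections until the state has the required form, and at least one correction. The number of these corrections is $O(nn')$. By the law of large numbers, its mean is at most $n'$ when $n$, and then $n'$, are large. Each has bounded mean cost and length, so this cycle works.
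\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:main}}\label{sec:end}
We return to the original time and scale, and set $y=\delta(w(\x)+z)$. The first term of \eqref{eq:split} contributes exactly $p\cdot\x+p\cdot\mu/\delta^2$. By Proposition \ref{prop:brown}, we have to show that the optimal contribution of the other terms is $Q_\delta(y)/\delta+g+o(1)$.

\smallskip
\noindent\underline{Step I: lower bound.}
In regime (A), Abel's inequality $\av{f}_1\ge\limsup_{\gamma\uparrow1}\av{f}_\gamma$, for $f\ge0$, reduces the problem to a discount factor $1/(1+a\delta^2)$ with $a\le\delta^2$. We use this index throughout this step, with $a=1$ in regime (D). Take any policy for each $\delta$, and let $W=w(Y)$. As $\delta U$ is a control of mesh $\delta$ from $y$, Lemmas \ref{lem:value}(iii) and \ref{lem:occ} give
\begin{equation}\label{eq:lower}
\av{h(W+z)+r\cdot U}\ge Q_\delta(y)/\delta-o(1).
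\end{equation}
We may assume that the contribution under study is at most $Q_\delta(y)/\delta+g+1$. Then $\av{\mathcal E_K(Y)}=O(1)$, and $\av{Y_i}=O(1/\delta)$ on critical blocks. Moreover Lemma \ref{lem:occ} applies to $\delta U$, so diagonal matches have mean rate $O(\delta)$. By that lemma, \eqref{eq:shift} and \eqref{eq:lower}, it is enough to prove that
\begin{equation}\label{eq:local}
\sum_K\av{\mathcal E_K(Y)}\ge\av{\bar g(W)}-o(1).
\end{equation}

Consider a critical block $K=K_k$ and the sign $+$, with zero set $R$. Cut time into frames of $n_\delta=\lfloor\delta^{-3/2}\rfloor$ steps, with an independent uniform offset. Let $\chi_n=1$ if $W_k\ge0$ at the last frame boundary strictly before $n$, and $\chi_n=0$ otherwise or if there is none. The mean displacement of $W$ within a frame is $O(\sqrt{n_\delta}+\delta n_\delta)=O(\delta^{-3/4})$. Lemma \ref{lem:occ} then shows that $\av{|\chi-\ind\{W_k\ge0\}|}\to0$.

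Let $m_n$ be the matches made at time $n$ on the edges of $E_0$ in $K$. Consider the measure
\[
\Pi_\delta=\Big\langle\chi_n\,\ind\big\{(Y_{n-1}|_{K\setminus R},\,A_n,\,m_n,\,Y_n|_{K\setminus R})\in\cdot\,\big\}\Big\rangle .
\]
Its first and last marginals differ by $O(1/n_\delta)$ in total variation. The family is tight, since $\av{\mathcal E_K(Y)}=O(1)$, $\hat c^+>0$ outside $R$, and each match uses an item outside $R$. Let $\Pi$ be a limit along a subsequence, of mass $q=\lim\av{\ind\{W_k\ge0\}}$. If $q>0$, then $\Pi/q$ satisfies (1) and (2) of Definition \ref{def:local}, because $\chi$ is predictable and diagonal matches have vanishing rate.

A frame cannot use more $i$-items than those present at its start or arriving during it. The discount varies by a factor $1+o(1)$ over a frame, so
\[
\av{\chi\,(Bm)_i}\le(1+o(1))\big(\mu_i\av{\chi}+\av{Y_i}/n_\delta\big)\longrightarrow q\nu_i .
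\]
By Fatou's lemma, (3) holds too, and $\liminf\av{\ind\{W_k\ge0\}\,\mathcal E_K(Y)}\ge qg_k^+$. The sign $-$ is symmetric. For a non-critical block, take $\chi_n=1$ for $n\ge1$. Then (3) follows directly from $Y_n\ge0$. This proves \eqref{eq:local}.

\smallskip
\noindent\underline{Step II: the policy.}
As in \cite{NS19}, we first request matches $\hat M$ in a virtual system $\hat Y$, whose queues may be negative. The real policy executes pending requests whenever both items are present. A request that remains pending has an endpoint $i$ with $Y_i=0$, and then $-\hat Y_i$ is the number of requests pending at $i$. Hence
\begin{equation}\label{eq:virtual}
c\cdot Y\le c\cdot\hat Y+C_1|\hat Y^-|,\qquad C_1=2\max_ic_i .
\end{equation}

The diagonal requests are the $\hat U$ of Proposition \ref{prop:slow}, for a small constant $\kappa$. Thus $w(\hat Y)=\hat W$. Fix $\eta>0$, cycles as in Lemma \ref{lem:cycle}, and an integer $D$ such that $C_1|V|\,\E[T(T-D)^+]\le\eta$ for each of them. The {\em target} of a block has $D$ items at each node of $R$ and none elsewhere. In a critical block, $R$ and $i^\star$ are those of the current sign of $\hat W_k$, and the entry at $i^\star$ is adjusted to give the imbalance $\hat W_k$.

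Each block starts with a correction towards its target, and then proceeds by {\em rounds}. A round runs one cycle, for the sign at its start, reading only the arrivals. It then waits, possibly for no time, until the state minus the current target is in $\mathcal C_K$, and makes the corresponding matches. In an overloaded block a surplus accumulates on $R$. It has no local cost and lies in $\mathcal C_K$, so we ignore it.

\smallskip
\noindent\underline{Step III: upper bound.}
After $n$ waiting steps, during which the arrivals sum to $\Sigma$, the state minus the target is within
\[
C\big(D+T+\kappa n+|\Sigma-n\nu|\big)
\]
of $n\nu|_K$. Choose $\kappa$ small compared with $\kappa_0$ and $\min_i\nu_i$. Then \eqref{eq:lattice} applies, and in an odd block the diagonal matches are too rare to keep the parity wrong. So the length $\tau$ of a round has a conditional exponential moment, uniformly in the past and in small $\delta$. During the round, the quantity
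\[
f_n=\mathcal E_K(\hat Y_n)+C_1\big|\hat Y_n^-|_K\big|
\]
is $O(D+\tau)$.

Call a time {\em bad} if a diagonal match is requested, or if some $|\hat W_k|\le D|V|$. Bad times have mean frequency $O(\delta)$ by Proposition \ref{prop:slow}. Suppose that a round, including its starting time, has no bad time. Then it consists of its cycle alone, and every queue of $R$ starts with at least $D$ items. Write $\hat g_n$ for the local value of $K$ for the sign at time $n$, and $\hat g$ for its value at the start of the round. For every round we obtain
\[
\sum_{n\in\text{round}}(f_n-\hat g_n-3\eta)\le\Xi+C(D+\tau)^2\,\ind\{\text{there is a bad time}\},
\]
where $\Xi$ is the cost of the cycle plus $C_1|V|\,T(T-D)^+-(\hat g+3\eta)T$.

Under $\nu$, $\E\,\Xi\le-\eta$. Over a cycle, the likelihood ratio of $\mu$ to $\nu$ tends to $1$ and is at most $(1+C\delta)^T$. So $\Xi$ has a non-positive conditional mean for small $\delta$. For any $n_0$, the last term is at most $C(D+n_0)^2$ times the number of bad times, plus $C(D+\tau)^2\ind\{\tau>n_0\}$. Its average contribution vanishes as $\delta\downarrow0$ and then $n_0\to\infty$.

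In regime (D), freezing the discount over a round costs $O(\delta^2(D+\tau)^3)$. In regime (A), the last incomplete round has bounded mean cost. The initial correction is negligible in both. Therefore $\av{f_n-\hat g_n}_\gamma\le3\eta+o(1)$ for each block.

The identity \eqref{eq:split} also holds for $\hat Y$. Combining it with \eqref{eq:virtual}, \eqref{eq:shift} and Proposition \ref{prop:slow}, we get
\[
\av{c\cdot Y}_\gamma\le p\cdot\x+p\cdot\mu/\delta^2+Q_\delta(y)/\delta+g+3|V|\eta+o(1).
\]
Letting $\eta$ tend to zero slowly enough with $\delta$ completes the proof of Theorem \ref{thm:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) Here $\Phi$ does not depend on $\delta$. Letting $\delta\downarrow0$ in \eqref{eq:taylor} and Proposition \ref{prop:brown} gives $\Phi(\zeta)+\Phi(-\zeta)-2\Phi(0)\lesssim|\zeta|^2$ for $|\zeta|\le1$. Being convex, $\Phi$ is differentiable at $0$. It remains to note that $\delta^{-2}=\gamma/(1-\gamma)$ and $\delta^{-1}=(1-\gamma)^{-1/2}+o(1)$.

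(ii) Write the Brownian motion as $\theta t$ plus $\operatorname{diag}(\sigma)$ times a standard one. The cost is jointly convex in $(\sigma,U)$, so $\Phi$ is convex in $\sigma\in(0,\infty)^d$. It is finite, by the control used in Step I of Lemma \ref{lem:value}. It is therefore locally Lipschitz and has directional derivatives. As $\sigma$ is a smooth function of $\delta$, the expansion follows.
\end{proof}

\end{document}
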